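# With LayerNorm, Flat Paths Generalize Even Though Flattest Minimizers Can Memorize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Li and Ma (2023) found that two-layer ReLU networks with a simplified LayerNorm have flattest minimizers that memorize the training set, and yet generalize when trained to minimize sharpness. They left the reason open. We identify and prove a mechanism, for inputs uniform on a solid cube and targets with curved level sets, such as $x[1]x[2]$. Normalization separates the memorizing solutions from ordinary networks by a barrier in *normalized sharpness*, the squared norm of the first layer times the excess Hessian trace. We show that (1) with polynomially many samples, every training path that starts with non-vanishing activations and keeps a small loss and bounded normalized sharpness generalizes, at any width and for all time; (2) idealized sharpness minimization algorithms follow such paths, and one of them drives the sharpness to its global minimum while continuing to generalize; and (3) the guarantee fails if sharpness is bounded only at the end of the path, or if the normalization is removed.

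## 1 Introduction

A popular explanation of generalization has two steps. First, stochastic optimizers reduce the sharpness of the training loss. This is known for label noise SGD (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022) and for Sharpness-Aware Minimization (SAM; Foret et al., 2021; Wen et al., 2023b). Second, flat minimizers generalize (Hochreiter and Schmidhuber, 1997).

Wen et al. (2023a) showed that the second step fails for two-layer ReLU networks with biases, whose flattest minimizers include lookup tables. This holds with or without a simplified LayerNorm. In their experiments, however, SAM failed without the normalization and succeeded with it. They called the latter case Scenario III.

**Question 1.** *What keeps sharpness minimization away from the flattest minimizers that memorize?*

Later work has clarified what flatness of the final model can give. There are positive results for homogeneous two-layer networks (Wu and Su, 2023; Vardhan et al., 2026). With biases, worst-case flat solutions need exponentially many samples in the dimension (Liang et al., 2025), and flat minimizers can fail even in convex problems (Schliserman et al., 2025). Harwani (2026) separates equally flat solutions by their norm and relies on weight decay to choose between them. Gatmiry et al. (2024) prove convergence to the flattest minimizer for certain smooth activations and linearly independent inputs. None of these results answers Question 1.

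We look at the whole training path. Sharpness early in training is known empirically to predict test error (Jastrzębski et al., 2021), which suggests a second question.

**Question 2.** *Can flatness along the path imply generalization when flatness at its end does not?*

We answer Question 2 affirmatively for the LayerNorm architecture of Wen et al. (2023a), and use the answer to address Question 1. Table 1 gives an overview.

| Architecture | All flattest minimizers generalize | Every norm-constrained descent of sharpness from a good start generalizes |
|---|---|---|
| Two layers with bias | ✗ (Proposition 5.2) | ✗ (Proposition 5.2) |
| The same with simplified LayerNorm | ✗ (Proposition 5.1) | ✓ (Theorem 4.1) |

**Table 1: Overview of the results.** The sets of flattest minimizers do not distinguish the two architectures. The paths that lead to them do.

- **Flat paths generalize** (Section 3). A normalized network can memorize only by making its hidden activations nearly vanish on much of the input space. While this change is under way, the normalized sharpness must be large.
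- **Sharpness minimization follows flat paths** (Section 4). At fixed norm this holds for descent on the sharpness or on the SAM objective. At free norm, the implicit discretization of the sharpness flow never increases the normalized sharpness. From a large random first layer and an arbitrary interpolating last layer, it eventually generalizes and never stops doing so.
- **Both the path and the normalization are needed** (Section 5).

Products of norm and sharpness have been proposed as complexity measures before (Neyshabur et al., 2017; Petzka et al., 2021). Ours is a trace version of the spherical sharpness of Lyu et al. (2022), and its monotonicity resembles that of the normalized margin in Lyu and Li (2020). At a single model it certifies nothing here, because it vanishes at the lookup tables. The new ingredient is the barrier.

Our results concern continuous inputs and idealized algorithms. They are not an analysis of the Boolean experiment of Wen et al. (2023a), and Section 6 explains the gap.

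## 2 Setup

**Architectures.** Write $x'=(x,1)$ and $\theta=(a,W)$, with $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times(d+1)}$. The rows of $W$ are $w_j$. Let $z_j=w_j^\top x'$ and $h=\mathsf{relu}(Wx')$. Following Wen et al. (2023a),

$$\textsf{2-MLP-Bias}:\ f_\theta(x)=a^\top h,\qquad \textsf{2-MLP-Sim-LN}:\ f_\theta(x)=a^\top\hat h,\quad \hat h=h/\|h\|.$$

We set the stabilizing constant of LayerNorm to zero, let $f_\theta=0$ where $h=0$, and consider only parameters with $h\neq0$ at every training input. Unless stated otherwise, the architecture is 2-MLP-Sim-LN. Its *activation level* is
$$u_\theta(x)=\|h(x)\|/\|W\|_F .$$
This function of $x$ is convex and 1-Lipschitz.

**Data distribution.** The input is uniform on $[-1,1]^d$ and the label is $y=g(x)$. We draw $n$ independent samples, and assume throughout that $n\le e^{d/400}$.

**Condition 1 (Curved target).** *The function $g$ is $C^2$, takes values in $[-1,1]$, and depends on the first $k$ coordinates for a fixed $k\ge2$. Almost everywhere,*
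$$(\partial_2g)^2\,\partial_{11}g-2\,\partial_1g\,\partial_2g\,\partial_{12}g+(\partial_1g)^2\,\partial_{22}g\neq0. \tag{1}$$

In words, the level curves of $g$ in the first two coordinates are not straight. For analytic $g$ it suffices that (1) holds at one point. The main example is $g(x)=x[1]x[2]$.

**Loss.** The training loss is $L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$. A neuron that is inactive on all training inputs is invisible to both loss and sharpness, so we delete such neurons before testing. We write $\mathrm{Err}(\theta)=\mathbb E\min\{1,|f(x)-g(x)|\}$ for the error of the resulting network $f$. We define $\mathrm{Err}_\pi(\theta)$ in the same way, after deleting the neurons that are active on less than a fraction $\pi$ of the training inputs.

**Sharpness.** Let $S(\theta)=\frac2n\sum_i\|\nabla_\theta f_\theta(x_i)\|^2$, with $\mathsf{relu}'(0)=0$. This equals $\mathrm{Tr}\,\nabla^2L$ at interpolating models with no zero pre-activation. Define
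$$\alpha(x)=\sum_{j:z_j>0}a_j^2,\qquad M(x)=\sum_{j:z_j>0}(a_j-f_\theta\hat h_j)^2=\alpha(x)-f_\theta(x)^2 .$$
Since $\nabla_af=\hat h$ and $\nabla_{w_j}f=\mathbf 1[z_j>0](a_j-f\hat h_j)x'/\|h\|$, we have $S\ge2$. The *normalized sharpness* is
$$N(\theta)=\frac{\|W\|_F^2\,(S(\theta)-2)}{2d}=\frac1n\sum_{i=1}^n\frac{\|x_i'\|^2}{d}\,\frac{M(x_i)}{u_\theta(x_i)^2}. \tag{2}$$
Rescaling $W$ changes none of $f_\theta$, $u_\theta$ and $N$.

**Notations.** $P_n$ is the average over the training set, and $\bar W=W/\|W\|_F$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $g$ and the target error $\epsilon$ unless stated otherwise.

## 3 Flat Paths Generalize

### 3.1 A generalization guarantee from the sharpness along the path

**Definition 3.1 (Flat path).** *A finite or infinite sequence $\theta_0,\theta_1,\dots$ is a $(B,\zeta)$-flat path if*

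1. *$u_{\theta_0}(x_i)\ge1/B$ for every training input;*
2. *$L(\theta_t)\le\zeta$ and $N(\theta_t)\le B$ for every $t$;*
3. *$\|\bar W_{t+1}-\bar W_t\|_F\le\zeta$ for every $t$.*

All three requirements can be checked on the training set. The sequence may depend on the data in any way, and the last layer may jump.

**Theorem 3.1.** *There is an absolute constant $p$ with the following property. Let $g$ satisfy Condition 1 and let $\epsilon\in(0,1)$. There is $C=C(g,\epsilon)$ such that for all $B\ge1$, $0<\zeta\le1/(CB^p)$ and $n\ge d/\zeta$, with probability at least $1-\epsilon$, every $(B,\zeta)$-flat path of every width satisfies*
$$\sup_t\ \mathrm{Err}_{\pi}(\theta_t)\le\epsilon,\qquad \pi=\zeta^{1/16}.$$
*If $\zeta\le1/(C(dB)^p)$, then also $\sup_t\mathrm{Err}(\theta_t)\le\epsilon$.*

The guarantee does not depend on the width, the number of steps, the distance traveled or the norm of the last layer. When $\|W\|_F=R$ is held fixed, as in the projected training of Wen et al. (2023a), the condition on $N$ is simply $S\le2+2dB/R^2$. Ceilings on sharpness are the usual hypothesis in work on stable minima (Wu and Su, 2023; Liang et al., 2025). Here the ceiling is imposed throughout training.

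For bounded $B$ the first claim needs only $O(d)$ samples. This case arises once the relevant coordinates have been found. For example, let $g$ be $C^\infty$, and let the rows of $W$ be Gaussian on the first $k$ coordinates and the bias, and zero elsewhere. The kernel space of these features contains the smooth even functions on the $k$-sphere (Bach, 2017). At large width, a last layer of norm $O(1)$ therefore has arbitrarily small loss, and $B$ is independent of $d$.

### 3.2 A barrier separates generalization from memorization

Cover all but $\epsilon/10$ of the input distribution by finitely many boxes $\Omega$ on which $g$ is nondegenerate (Appendix A.1.1). For a small $\delta$, define the *dark fraction* of a box by
$$D_\Omega(\theta)=\mathbb E[\chi\mid x\in\Omega],\qquad \chi(x)=\min\{1,\ \mathsf{relu}(2-u_\theta(x)/\delta)\}.$$
This is a continuous version of the conditional probability that $u_\theta\le\delta$.

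**Theorem 3.2 (Barrier).** *In the setting of Theorem 3.1, let $\delta=c/B^9$. With probability at least $1-\epsilon$, every $\theta$ with $L(\theta)\le\zeta$ and $N(\theta)\le B$ satisfies, for every box,*
$$D_\Omega(\theta)\le\epsilon/10\quad\text{or}\quad D_\Omega(\theta)\ge1-\epsilon/10 .$$

A flat path starts on the first side and cannot cross the gap in small steps. Networks on that side generalize (Lemma A.4).

**Proof sketch.** Suppose the dark fraction is intermediate. By isoperimetry, the shell $\{\delta\le u\le2\delta\}$ has probability at least of order $\delta$. By (2), the average of $M$ on the shell is then $O(B\delta)$.

A neuron that switches on in the middle of a segment inside the shell contributes about $a_j^2$ to $M$ on a constant part of that segment. Hence few neurons switch, and $f^2=\alpha-M$ is nearly constant along such segments.

The sharpness also bounds the total squared weight of the neurons that meet a typical two-dimensional slice. By the cutting lemma of discrete geometry, the shell in the slice then consists of few convex pieces, so it contains long segments. A curved target varies too much along them. The full proof is in Appendix A.1.

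## 4 Sharpness Minimization Follows Flat Paths

### 4.1 At fixed norm, descent methods keep generalizing

The objective of SAM with batch size one and radius $\rho$ is
$$L_\rho(\theta)=\frac1n\sum_{i=1}^n\sup_{\|\Delta\|\le\rho}\big(f_{\theta+\Delta}(x_i)-y_i\big)^2 .$$

**Theorem 4.1.** *In the setting of Theorem 3.1, the following holds with probability at least $1-\epsilon$. Let $\theta_0$ interpolate the data, with $N(\theta_0)\le B/200$ and $u_{\theta_0}(x_i)\ge1/B$ for all $i$. The conclusions of Theorem 3.1 hold for every sequence with $\|\bar W_{t+1}-\bar W_t\|_F\le\zeta$ that is of either of these types.*

*(a) Every $\theta_t$ interpolates, $\|W_t\|_F\le\|W_0\|_F$, and $S(\theta_t)\le S(\theta_0)$.*

*(b) $\|W_t\|_F=\|W_0\|_F$ and $L_\rho(\theta_t)\le L_\rho(\theta_0)$. Here $\theta_0$ has no zero pre-activation on the training set, and $\rho$ is below a positive threshold that does not depend on the later iterates.*

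Part (a) is immediate from (2). Part (b) is proved in Appendix A.2.1. For small $\rho$, lookup tables are global minimizers of both objectives (Proposition 5.1), and the theorem shows that descent cannot reach them.

### 4.2 At free norm, the normalized sharpness never increases

If the norm is free, every interpolating model can be made nearly flattest by scaling up $W$. A decrease in $S$ then says nothing by itself, and we have to use the dynamics.

On smooth manifolds of minimizers, label noise SGD and SAM with batch size one track the gradient flow of $S$ (Li et al., 2022; Wen et al., 2023b). For ReLU networks $S$ is discontinuous, so we study the implicit discretization of this flow:
$$\theta_{t+1}\in\arg\min_{\theta\in\Gamma}\ S(\theta)+\frac{\|\theta-\theta_t\|^2}{2\tau}. \tag{3}$$
Here $\Gamma$ is the set of interpolating models with $\|h(x_i)\|\ge\epsilon_0$ for all $i$, for an arbitrary fixed $\epsilon_0>0$. The set $\Gamma$ is closed and $S$ is lower semicontinuous on it, so the minimum is attained.

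**Lemma 4.1.** *Let $\theta_0\in\Gamma$, $R_t=\|W_t\|_F$ and $E_t=S(\theta_t)-2$. Along (3), $N(\theta_t)$ is non-increasing. If $\tau E_0\le R_0^2/4$, then*
$$E_t\le R_0\sqrt{\frac{E_0}{4\tau t}},\qquad \|\bar W_{t+1}-\bar W_t\|_F\le\frac{4\sqrt{\tau E_0}}{R_0}.$$

*Proof.* Comparing $\theta_{t+1}$ with $\theta_t$ in (3) gives
$$\|\theta_{t+1}-\theta_t\|^2\le2\tau(E_t-E_{t+1}). \tag{4}$$
So $N$ does not increase if $R_{t+1}\le R_t$. Otherwise, consider $(a_t,\ W_tR_{t+1}/R_t)\in\Gamma$. Its distance to $\theta_t$ is $R_{t+1}-R_t\le\|\theta_{t+1}-\theta_t\|$, so by (3) it is at least as sharp as $\theta_{t+1}$. This says $E_{t+1}\le E_tR_t^2/R_{t+1}^2$, which is the first claim.

Scaling up $W_{t+1}$ cannot improve (3). Differentiating in the scale gives $\langle W_{t+1}-W_t,W_{t+1}\rangle\ge2\tau E_{t+1}$. With (4),
$$R_{t+1}^2-R_t^2\ge4\tau E_{t+1}-2\tau(E_t-E_{t+1}).$$
Summing yields $R_t^2\ge R_0^2/2+4\tau tE_t$. Together with $R_t^2E_t\le R_0^2E_0$, this gives the rate. The last claim follows from (4) and $\|\bar W_{t+1}-\bar W_t\|_F\le2\|W_{t+1}-W_t\|_F/R_t$. ∎

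### 4.3 Generalization from an arbitrary last layer

Let $V\in\mathbb R^{m\times(d+1)}$ have independent rows, with weights drawn from $\mathcal N(0,I_d/d)$ and an independent bias from $\mathcal N(0,1)$.

**Theorem 4.2.** *Let $g$ be a polynomial satisfying Condition 1. There is $s_0$, depending only on its degree, such that for every $s\ge s_0$, every $\epsilon\in(0,1)$ and all sufficiently large $d$, the following holds for $n=\lceil d^s\rceil$ and any $m\ge n^3$, with probability at least $1-2\epsilon$ over the data and $V$.*

*Interpolating last layers exist. For every such $a_0$, every $\tau>0$ and all sufficiently large $R$, the iterates of (3) started at $(a_0,R\bar V)$ satisfy*
$$S(\theta_t)\to2\qquad\text{and}\qquad\mathrm{Err}(\theta_t)\le\epsilon\ \text{ for all sufficiently large }t .$$

Nothing is assumed about the test error of the initial model, at which plain gradient descent would remain. The value 2 is the minimum sharpness, and lookup tables attain it. So Scenario III provably occurs for this algorithm and distribution. The proof is in Appendix A.2.2.

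## 5 Both the Path and the Normalization Are Needed

The following statements hold with probability at least $1-3/n$. They use the memorizing networks of Wen et al. (2023a), adapted to our inputs, and are proved in Appendix A.3.

**Proposition 5.1.** *There is an interpolating 2-MLP-Sim-LN of width $n$ with $S=2$ and $N=0$ whose output is zero with probability at least $1-ne^{-d/32}$. For any prescribed value of $\|W\|_F$, it globally minimizes $L_\rho$ for all sufficiently small $\rho$.*

Thus no guarantee can depend only on the loss and the sharpness of the final model, whether normalized or not.

**Proposition 5.2.** *Take any interpolating 2-MLP-Bias with $m\ge2n+1$ and $\|W\|_F^2\ge2n\sqrt{d+1}$. It is the start of a continuous path of interpolating models along which neither $S$ nor $\|W\|_F$ increases, and which ends at a flattest minimizer whose output is zero with probability at least $1-ne^{-d/32}$.*

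Theorem 4.1(a) allows any width and any initial norm. Without normalization it therefore fails, however well the initial model generalizes.

## 6 Discussion and Conclusion

An optimizer is often modeled by the set of global minimizers of its implicit regularizer. For the networks studied here, that model misses the reason for generalization. Normalization disconnects the sublevel sets of sharpness at fixed norm, and a local method stays in a part where every model generalizes. At free norm, steepest descent of sharpness enforces the same restriction without weight decay.

**Limitations and future work.** Theorem 3.1 applies to any optimizer whose run is a flat path, but we prove this property only for the idealized methods of Section 4. Proving it for stochastic one-step SAM on ReLU networks remains open.

The exponent $p$ in our proof is very large. Theorem 4.2 does not improve on the sample complexity of kernel methods, and we do not prove that sharpness minimization discovers the relevant coordinates.

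Some hypothesis on the data is necessary. For XOR on the Boolean cube there is no barrier. Take the generalizing and the memorizing flattest networks of Wen et al. (2023a), with equal activation sizes, and scale their neurons by $\cos t$ and $\sin t$ respectively. The combined network is flattest for every $t$. The Boolean experiment therefore needs a further explanation.

## A Omitted Proofs

By Hoeffding's inequality and $n\le e^{d/400}$, with probability at least $1-3/n$,
$$\|x_i\|^2\ge d/4\quad\text{and}\quad|x_i^\top x_l|<d/8\qquad\text{for all }i\ne l. \tag{5}$$
We work on this event throughout.

### A.1 Formal results for flat paths

#### A.1.1 Boxes and parameters

Put $\epsilon'=\epsilon/10$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applied to $g$ and $\partial_1g$, this shows that Condition 1 forces both to be nonzero almost everywhere. So the set of points of $(-1,1)^k$ where $g\,\partial_1g\neq0$ and (1) holds is open and has full measure.

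Choose finitely many closed, axis-parallel cubes $Q$ in this set, with disjoint interiors and total probability at least $1-\epsilon'$. The *boxes* are $\Omega=Q\times[-1,1]^{d-k}$. By compactness there is $\gamma\in(0,1]$ such that every $Q$ has distance at least $\gamma$ from the boundary of $[-1,1]^k$, and on every $Q$,
$$|g|\ge\gamma,\qquad|\partial_1g|\ge\gamma,\qquad|\partial_eg|+|\partial_e^2g|\ge\gamma \tag{6}$$
for all unit vectors $e$ in the plane of the first two coordinates. The third inequality holds because, by (1), $\partial_eg=0$ implies $\partial_e^2g\neq0$.

Let $\delta=c_0/B^9$, where $c_0=c_0(g,\epsilon)$ is sufficiently small. The constants $c,C$ below do not depend on $c_0$. Let $\omega=\zeta^{1/4}$. We choose the constants in Theorem 3.1 so that
$$\omega^{1/8}\le\delta^4,\qquad\text{and, for its second claim,}\qquad\omega^{1/8}\le\delta^4/d^3. \tag{7}$$

Normalize $\|W\|_F=1$ and put $v=M/(u^2+\delta^2)$. Of the second requirement in Definition 3.1 we use only the following consequence of (2) and (5):
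$$L(\theta)\le\omega^4,\qquad P_nv\le4B. \tag{8}$$

Let $\mathcal G$ be the convex hull of the functions $\pm\mathbf 1[w^\top x'>0]$, $\pm\mathsf{relu}(w^\top x')$ and $\pm\mathsf{relu}(w^\top x')^2$, with $\|w\|\le1$. In particular $u^2\in\mathcal G$. Lemma A.5 compares $P_n$ with $\mathbb E$ for Lipschitz functions of members of $\mathcal G$. We apply it to at most $C$ such functions, each fixed in advance by $g,\epsilon,B,\zeta$. All these applications, Lemma A.6 and (5) hold together with probability at least $1-C\omega^{1/3}-4/n\ge1-\epsilon$. The rest of the argument is deterministic.

#### A.1.2 From the training set to the population

Call a neuron *frequent* if it is active on at least a fraction $\omega^{1/4}=\pi$ of the training inputs, and *rare* otherwise. Let $F$ be the set of frequent neurons.

We have $P_n(1+u^2)\le2+\omega\le3$. By Cauchy–Schwarz, every $j\in F$ therefore satisfies $P_n\big[\mathbf 1[z_j>0]/(1+u^2)\big]\ge\omega^{1/2}/3$. By (8),
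$$P_n\frac{\alpha}{1+u^2}\le P_n(v+f^2)\le8B,\qquad\text{so}\qquad\sum_{j\in F}a_j^2\le A_0:=24B\omega^{-1/2}. \tag{9}$$

A rare neuron is active with probability at most $2\omega^{1/4}$, and $\mathbb Ez_j^4\le C\|w_j\|^4$. By Cauchy–Schwarz, the function $u_r^2=\sum_{j\notin F}h_j^2\in\mathcal G$ satisfies
$$\mathbb Eu_r^2+P_nu_r^2\le C\omega^{1/8}\le C\delta^4. \tag{10}$$

Define
$$\alpha_F=\sum_{j\in F}a_j^2\,\mathbf 1[z_j>0],\qquad \nu=\sum_{j\in F}a_j^2\,\mathbf 1\!\left[z_j>\tfrac{\delta|a_j|}{8}\right],$$
$$\mu=\sum_{j\in F}a_j^2\,\mathbf 1\!\left[0<z_j\le\tfrac{\gamma\delta|a_j|}{128}\ \text{ or }\ z_j>\tfrac{12\delta|a_j|}{\gamma}\right],\qquad\Phi=\mu+|\alpha_F-g^2| .$$
The functions $\alpha_F,\nu,\mu$ take values in $[0,A_0]$ and belong to $3A_0\,\mathcal G$. For a fixed box $\Omega$, define
$$T=\Omega\cap\{\delta\le u\le2\delta\},\qquad T_0=T\cap\{\nu\ge\gamma^2/2\},\qquad T'=\Omega\cap\{\gamma\delta/16\le u\le2\delta\}.$$

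**Lemma A.1.** *Under (8),*
$$\mathbb E[\Phi\mathbf 1_{T'}]\le CB\delta^2,\qquad\Pr(T\setminus T_0)\le CB\delta^2,\qquad\mathbb E\big[\alpha_F\mathbf 1[u\le4]\big]\le CB .$$

*Proof.* Call a training input *typical* if $|f-g|\le\omega$ there. At most a fraction $\omega^2$ is not typical. Consider a typical input in $\Omega$ with $\gamma\delta/32\le u\le3\delta$. There $\gamma/2\le|f|\le2$ and $M\le10\delta^2v$.

A neuron counted in $\mu$ has $|f\hat h_j|\le|a_j|/2$ or $|f\hat h_j|\ge2|a_j|$. Hence $\mu\le4M$. Summing $a_j^2\le2(a_j-f\hat h_j)^2+8\hat h_j^2$ over the active rare neurons gives $\alpha-\alpha_F\le2M+Cu_r^2/\delta^2$. Since $\alpha=f^2+M$,
$$\Phi\le C\big(\delta^2v+u_r^2/\delta^2+\omega\big). \tag{11}$$

Take a $C/\delta^2$-Lipschitz function $\psi$ of $u^2$, with values in $[0,1]$, that equals 1 for $u\in[\gamma\delta/16,2\delta]$ and vanishes for $u\notin[\gamma\delta/32,3\delta]$. By (8), (10), (11) and Lemma A.5,
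$$\mathbb E[\Phi\mathbf 1_{T'}]\le P_n[\Phi\psi\mathbf 1_\Omega]+\frac{CA_0\omega}{\delta^2}\le CB\delta^2+CA_0\omega^2+\frac{CA_0\omega}{\delta^2}\le CB\delta^2 .$$
The last step uses (7).

If the typical input also has $u\ge\delta/2$, every neuron counted in $\alpha_F-\nu$ has $|f\hat h_j|\le|a_j|/2$. So $\alpha_F-\nu\le4M$, and $|\nu-g^2|$ obeys the bound (11). The same argument, with a cutoff supported on $u\in[\delta/2,3\delta]$, gives $\mathbb E[|\nu-g^2|\mathbf 1_T]\le CB\delta^2$. On $T\setminus T_0$ we have $g^2-\nu\ge\gamma^2/2$, which proves the second claim.

Finally, a cutoff between $u=4$ and $u=5$ gives $\mathbb E[\alpha_F\mathbf 1[u\le4]]\le P_n[\alpha\mathbf 1[u\le5]]+CA_0\omega$. This is at most $CB$ by (9). ∎

#### A.1.3 The shell has small probability

A *slice* is a square $[-1,1]^2$ obtained by fixing $x[3],\dots,x[d]$. We write $|K|$ for the area of a subset $K$ of a slice.

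**Lemma A.2.** *Fix a slice.*

*(a) A segment $\sigma\subset T'$ of length $\ell$ in the slice has $\int_\sigma\Phi\ge c\ell^3$. If it is parallel to the first axis, then $\int_\sigma\Phi\ge c\ell^2$.*

*(b) A convex set $K\subset T'$ in the slice has $\int_K\Phi\ge c|K|^{5/3}$.*

*Proof.* (a) Let $\sigma'$ be the closed middle third of $\sigma$. Let $b$ be the sum of $a_j^2$ over the frequent neurons for which $\mathbf 1[z_j>0]$ is not constant on $\sigma'$.

For such a neuron, $z_j$ vanishes at a point of $\sigma'$. On one side of that point, $z_j$ is a positive multiple of the distance $s$ from it, for $0<s<\ell/3$. The neuron is counted in $\mu$ unless $s$ lies in an interval of the form $(s_0,\Lambda s_0]$, where $\Lambda=1536/\gamma^2$. The complement of such an interval in $(0,\ell/3)$ has length at least $\ell/(3\Lambda)$. Thus $\int_\sigma\mu\ge b\ell/(3\Lambda)$.

On $\sigma'$, the function $\alpha_F$ is within $b$ of a constant $\alpha_0\ge0$. Therefore
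$$\int_{\sigma'}|g^2-\alpha_0|\le\int_{\sigma'}|g^2-\alpha_F|+\frac{b\ell}3\le\Lambda\int_\sigma\Phi .$$
Since $g$ has constant sign on $\Omega$, we have $|g^2-\alpha_0|\ge\gamma|g-g_0|$ for a constant $g_0$.

By (6) and uniform continuity, $\sigma'$ contains a segment of length $\ell'\ge c\ell$ on which the $i$-th derivative of $g$ along $\sigma$ has absolute value at least $\gamma/4$, for some $i\in\{1,2\}$. If $\sigma$ is parallel to the first axis, we can take $i=1$. The $i$-th differences of $g-g_0$ with step $\ell'/3$ then have absolute value at least $c\ell^i$. Integrating over their base point gives $\int_{\sigma'}|g-g_0|\ge c\ell^{i+1}$. As $\ell\le3$, both claims follow.

(b) Let $\ell$ be the diameter of $K$. Apply (a) to the chords parallel to the first axis. By Jensen's inequality, $\int_K\Phi\ge c|K|^2/\ell$.

Let $w$ be the width of $K$ perpendicular to a diameter, so that $|K|\ge\ell w/2$. The chords parallel to that diameter give $\int_K\Phi\ge c|K|^3/w^2\ge c|K|\ell^2$. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is $c|K|^{5/3}$. ∎

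**Lemma A.3.** *Under (8), $\Pr(T)\le CB\delta^{10/9}$.*

*Proof.* In a given slice, let
$$G=\int\mathbf 1_{T_0},\qquad I=\int\Phi\mathbf 1_{T'},\qquad A=\int\alpha_F\mathbf 1[u\le4].$$
Suppose $G>0$. We bound $I$ from below in two ways.

Since $u$ is convex, each line parallel to the first axis meets $T$ in at most two segments. Lemma A.2(a) and Jensen's inequality give
$$I\ge cG^2. \tag{12}$$

Since $u$ is 1-Lipschitz and the slice meets $T$, we have $u\le4$ on the whole slice. Let $J$ be the set of frequent neurons that are active at some point of $\Omega$ in the slice, and let $b=\sum_{j\in J}a_j^2$. Each of these neurons is active on a half-disc of radius $\gamma$ inside the slice. Hence $\gamma^2/2\le b\le CA$.

For each $j\in J$ such that $z_j$ is not constant on the slice, give the line $\{z_j=\delta|a_j|/8\}$ the weight $a_j^2$. Apply Lemma A.7 with $r=4b/\gamma^2$. It yields at most $CA^2$ open convex cells, each met by lines of total weight at most $\gamma^2/4$.

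Suppose a cell contains a point of $T_0$. Among the neurons counted in $\nu$ at that point, a set of total weight at least $\gamma^2/4$ satisfies $z_j>\delta|a_j|/8$ throughout the cell. So $u\ge\gamma\delta/16$ on the cell. Its intersection with $\Omega\cap\{u\le2\delta\}$ is therefore a convex subset of $T'$. These subsets are disjoint and cover $T_0$ in the slice up to a null set. Lemma A.2(b) and Jensen's inequality give
$$I\ge c\,G^{5/3}(A^2)^{-2/3}. \tag{13}$$

Multiply the square of (12) by the cube of (13). This gives $I^5A^4\ge cG^9$, so $G\le CI^{5/9}A^{4/9}$ in every slice. By Hölder's inequality over the slices and Lemma A.1,
$$\Pr(T_0)\le C(B\delta^2)^{5/9}B^{4/9}=CB\delta^{10/9}.$$
Adding $\Pr(T\setminus T_0)\le CB\delta^2$ completes the proof. ∎

#### A.1.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* On $\Omega\setminus T$, the function $\chi$ is 0 or 1. Also $\|\nabla\chi\|\le\mathbf 1_T/\delta$ almost everywhere on $\Omega$. By Lemmas A.8 and A.3,
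$$\min\{D_\Omega,1-D_\Omega\}\le\mathbb E\big[\,|\chi-D_\Omega|+\mathbf 1_T\mid\Omega\,\big]\le\frac{C\Pr(T)}{\delta}\le CB\delta^{1/9}=Cc_0^{1/9}.$$
This is at most $\epsilon'$ for small $c_0$. ∎

**Lemma A.4.** *Suppose (8) holds and $\mathbb E\chi\le2\epsilon'$. Then $\mathrm{Err}_\pi(\theta)\le\epsilon$. Under the second condition in (7), also $\mathrm{Err}(\theta)\le\epsilon$.*

*Proof.* Let $U=\sum_{j\in F}a_jh_j$. By (9) and Cauchy–Schwarz, $U\in\sqrt{A_0}\,\mathcal G$. Put
$$e=\min\big\{1,\ |U/\max\{u,\delta\}-g|\big\}.$$
This is $1/\delta$-Lipschitz in $U$ and $1/\delta^2$-Lipschitz in $u^2$. The function $\chi$ is also $1/\delta^2$-Lipschitz in $u^2$.

Where $u<\delta$ we have $e\le\chi$. At a typical training input with $u\ge\delta$,
$$e\le\omega+\frac{\sqrt\alpha\,u_r}{u}\le\omega+u_r\sqrt{2v+4/\delta^2}.$$
By Cauchy–Schwarz, (8) and (10), $P_ne\le P_n\chi+C\delta$. Lemma A.5, applied to $e$ and to $\chi$, gives $\mathbb Ee\le2\epsilon'+C\delta$.

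Let $\tilde u$ be the norm of $h$ after any set of rare neurons has been deleted. By (10), outside an event of probability $2\epsilon'+C\delta$ we have $u\ge\delta$ and $u_r^2\le\delta^3$. There $1\le u/\tilde u\le1+\delta$. Hence
$$\mathbb E\min\{1,|U/\tilde u-g|\}\le4\epsilon'+C\delta\le5\epsilon' .$$
Deleting all rare neurons gives the first claim.

For the second claim, let $J$ be the set of rare neurons that are active on at least one training input. By Lemma A.6 and $\log n\le d$, every $j\in J$ has $\Pr(z_j>0)\le Cd^2P_n\mathbf 1[z_j>0]$. Also $P_n\alpha\le CdB$, because $u^2\le d+1$. So by Cauchy–Schwarz and (10),
$$\mathbb E\Big|\sum_{j\in J}a_jh_j\Big|\le\big(Cd^3B\cdot\omega^{1/8}\big)^{1/2}\le C\sqrt B\,\delta^2\le C\delta^{3/2}.$$
Outside the exceptional event above, this extra numerator is divided by $\tilde u\ge\delta/2$. It adds at most $C\sqrt\delta\le\epsilon'$ to the error. ∎

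*Proof of Theorem 3.1.* At $\theta_0$ we have $P_n\chi=0$, since $2\delta\le1/B$. By Lemma A.5, $D_\Omega(\theta_0)\le C\omega/\delta^2\le\epsilon'$ for every box.

The activation level satisfies $|u_{\theta_{t+1}}-u_{\theta_t}|\le\|(\bar W_{t+1}-\bar W_t)x'\|$, whose expectation is at most $\zeta$. So one step changes $D_\Omega$ by at most $C\zeta/\delta\le1/2$. By Theorem 3.2 and induction, $D_\Omega(\theta_t)\le\epsilon'$ for every box and every $t$. Hence $\mathbb E\chi\le2\epsilon'$ at every step, and Lemma A.4 applies. ∎

### A.2 Formal results for sharpness minimization

#### A.2.1 Proof of Theorem 4.1(b)

It suffices to verify (8). Let $R=\|W_0\|_F$ and $\kappa=dB/(200R^2)$. The model is smooth near $\theta_0$, so for small $\rho$,
$$L_\rho(\theta_0)=\rho^2S(\theta_0)/2+O(\rho^3)\le\rho^2(1+2\kappa).$$
Consider any $\theta$ with $\|W\|_F=R$ and $L_\rho(\theta)\le\rho^2(1+2\kappa)$. For small $\rho$ we have $L(\theta)\le\omega^4$, and $|f|\le2$ on the training set. The $O(\cdot)$ terms below are uniform in such $\theta$.

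Fix a training input, and write its largest perturbed absolute error as $\rho(1+\xi)$. Then $P_n(1+\xi)^2\le1+2\kappa$. Perturbing only $a$ shows that $|f-y|\le\rho\xi$.

Let $q$ be the restriction of $a-f\hat h$ to the active neurons, so that $q\perp h$ and $\|q\|^2=M$. Normalizing the larger of its positive and negative parts gives a unit vector $b\ge0$, supported on the active neurons, with $|q^\top b|\ge\sqrt{M/2}$.

Take $\rho_1,\rho_2\ge0$ with $\rho_1^2+\rho_2^2=\rho^2$, and put $s=\rho_2\|x'\|/(R(u+\delta))$. A perturbation of $W$ of norm at most $\rho_2$ changes $h$ to $h_+=h+s\|h\|b$. The output changes by $q^\top\hat h_++f(\hat h^\top\hat h_+-1)$. For $s\le1$, this has absolute value at least $s\sqrt M/3-4s^2$. A perturbation of $a$ along $\pm\hat h_+$ adds $\rho_1$ to the change. Optimizing over $\rho_1,\rho_2$ gives
$$\sqrt{1+X}\le1+2\xi+O(\rho),\qquad X=\frac{\|x'\|^2M}{9R^2(u+\delta)^2}\ge\frac{d\,v}{72R^2}.$$
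Thus $X\le4((1+\xi)^2-1)+O(\rho)$, and $P_nX\le9\kappa$ for small $\rho$. It follows that $P_nv\le648B/200\le4B$. ∎

#### A.2.2 Proof of Theorem 4.2

Let $q$ be the degree of $g$. Take $B=d^{q+1}$, $\zeta=1/(C(dB)^p)$ and $s_0=p(q+2)+2$. Then the second claim of Theorem 3.1 applies for large $d$. Below, constants may also depend on $s$.

**Step 1: the random features admit a small last layer.** Let
$$\xi=(\xi_0,\dots,\xi_d)=\frac{(1,\ x/\sqrt d)}{\sqrt{1+\|x\|^2/d}}.$$
At infinite width, the Gram matrix of the features $\hat h(x_i)$ is $K_{il}=\kappa(\xi(x_i)^\top\xi(x_l))$, where (Cho and Saul, 2009)
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\sum_{\ell\ge0}\kappa_\ell t^\ell .$$
All $\kappa_\ell$ are nonnegative, and $\kappa_\ell\ge c(\ell+1)^{-5/2}$ for even $\ell$. By (5), $|\xi(x_i)^\top\xi(x_l)|\le0.9$ for $i\neq l$. Keeping a single even $\ell$ of order $\log n$ and using diagonal dominance gives $\lambda_{\min}(K)\ge c/\log^3n$.

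For an integer $J$, define
$$X_l=\tfrac43\sqrt d\,\xi_l\xi_0\sum_{i=0}^{J-1}\big(1-\tfrac43\xi_0^2\big)^i=x[l]\Big(1-\big(1-\tfrac43\xi_0^2\big)^J\Big).$$
With probability $1-o(1)$, all training inputs have $|1-\frac43\xi_0^2|\le d^{-1/4}$. Take $J=\lceil4s\rceil$. Then $g(X_1,\dots,X_k)$ is within $C/n$ of every label.

As a polynomial in $\xi$, this function has boundedly many monomials, each of bounded even degree and with coefficient $O(d^{q/2})$. Its norm in the kernel space of $\kappa$ is therefore $O(d^{q/2})$. Bounding the residual through $\lambda_{\min}(K)$, we obtain $y^\top K^{-1}y\le Cd^q$.

By Bernstein's inequality, with probability $1-o(1)$ the Gram matrix $K_m$ at width $m\ge n^3$ is entrywise within $C\sqrt{\log n/m}$ of $K$, and $u(x_i)^2=(1+\|x_i\|^2/d)/4+o(1)$ for all $i$. So $K_m\succeq K/2$, and the least-norm interpolating last layer satisfies $\|a^*(V)\|^2\le Cd^q$.

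By continuity there is a ball $\mathcal B$ of radius $r\le1/2$ about $\bar V$ on which the features are linearly independent, $u(x_i)\ge1/4$ for all $i$, and $\|a^*(W)\|^2\le B/64$. By (2), $N(a^*(W),W)\le B/2$ on $\mathcal B$.

**Step 2: $N$ drops below $B$ before $W/R$ leaves $\mathcal B$.** The value $N_0=N(\theta_0)$ does not depend on $R$, and $E_0=2dN_0/R^2$. By Lemma 4.1, $N(\theta_t)\le N_0$ for all $t$.

Suppose $W_{t+1}/R\in\mathcal B$ and $N(\theta_{t+1})>B$. Let $b$ equal $a^*(W_{t+1})$ on the neurons that are active on some training input, and equal $a_{t+1}$ on the others. Then $(b,W_{t+1})\in\Gamma$, and its excess sharpness is at most $E_{t+1}/2$.

On the former neurons, the squared norm of $a_{t+1}$ is at most $nP_n\alpha\le n+4n(d+1)N_0$. So $\|b-a_{t+1}\|\le H$ for a number $H$ independent of $R$ and $t$. The sharpness is convex in $a$, so optimality in (3) along the segment from $a_{t+1}$ to $b$ gives
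$$\|\theta_{t+1}-\theta_t\|\ge\frac{\tau E_{t+1}}{2H},\qquad\text{where}\qquad E_{t+1}\ge\frac{2dB}{(3R/2)^2}. \tag{14}$$
With (4), this yields $\|\theta_{t+1}-\theta_t\|\le4H(E_t-E_{t+1})/E_{t+1}$. All such steps therefore have total length at most $9HN_0/B$, and by (14) there are finitely many of them.

For large $R$, (4) shows that every step has length at most 1, and $rR>9HN_0/B+1$. By induction, there is a first time $t_0$ with $N(\theta_{t_0})\le B$, and $W_{t_0}/R\in\mathcal B$.

**Step 3: conclusion.** By Lemma 4.1, for large $R$ the sequence $(\theta_t)_{t\ge t_0}$ is a $(B,\zeta)$-flat path and $S(\theta_t)\to2$. Theorem 3.1 completes the proof. ∎

### A.3 Formal results for memorization

Let $\ell_i(x)=2x_i^\top x/\|x_i\|^2-1$. By (5), $\ell_i(x_i)=1$ and $\ell_i(x_l)<0$ for $l\ne i$. By Hoeffding's inequality, $\Pr(\ell_i(x)>0)\le e^{-d/32}$.

*Proof of Proposition 5.1.* Take $z_i=\lambda\ell_i$ and $a_i=y_i$, for any $\lambda>0$. Near these parameters, the output at $x_i$ is exactly $a_i$. Hence $S=2$, $N=0$, and $L_\rho=\rho^2$ for small $\rho$. Perturbing only $a$ shows that every model has $L_\rho\ge\rho^2$. The output vanishes unless some $\ell_i$ is positive. ∎

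*Proof of Proposition 5.2.* As observed by Wen et al. (2023a), an interpolating 2-MLP-Bias satisfies
$$\|\nabla_\theta f(x_i)\|^2=\|h(x_i)\|^2+\alpha(x_i)\|x_i'\|^2\ge2|y_i|\,\|x_i'\| .$$
Equality holds for the network $\theta^*$ with $z_i=c_i\ell_i$ and $a_i=y_i/c_i$, where $c_i=(|y_i|\|x_i'\|)^{1/2}$. So $\theta^*$ is flattest. We may assume $n>3$, which forces $d\ge16$, and then $\|W^*\|_F^2\le2n\sqrt{d+1}$.

In the initial network, multiply both $a_j$ and $w_j$ by $\sqrt{t_j}$. The outputs, $\|W\|_F^2$ and $S$ are linear in $t\ge0$. Minimize $S$ over such $t$, keeping the $n$ training outputs and $\|W\|_F^2$ fixed. This linear program has an optimal solution with at most $n+1$ nonzero entries. Move to it along a segment in $t$.

At least $n$ neurons are now zero. Place $\sqrt s\,\theta^*$ on them, multiply the other neurons by $\sqrt{1-s}$, and let $s$ run from 0 to 1. The model keeps interpolating, and both $S$ and $\|W\|_F^2$ are affine and non-increasing in $s$. ∎

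### A.4 Technical lemmas

**Lemma A.5.** *Let $n\ge d/\omega^4$ with $\omega\le1$. Fix a function $\Psi(x,s)$ that is $\Lambda$-Lipschitz in $s\in\mathbb R^3$, with $|\Psi(x,0)|\le\Lambda$. With probability at least $1-C\omega^{1/3}$, for all $\phi_1,\phi_2,\phi_3\in\mathcal G$,*
$$\big|(P_n-\mathbb E)\,\Psi\big(x,\phi_1(x),\phi_2(x),\phi_3(x)\big)\big|\le\Lambda\omega .$$

In the applications, the arguments $\alpha_F,\nu,\mu$ are clipped to $[0,A_0]$. This changes no values and makes $\Psi$ globally Lipschitz.

*Proof.* We first show that the expected Rademacher complexity of $\mathcal G$ is at most $C(d/n)^{1/3}$. It suffices to treat the generators. Halfspace indicators and ReLU units have complexity at most $C\sqrt{d/n}$, by the VC bound and by contraction respectively (Vershynin, 2018).

For the squares, write $t=w^\top x'$ and $\mathsf{relu}(t)^2=\min\{\mathsf{relu}(t)^2,b^2\}+r(t)$, with $b\ge1$. The first term is $2b$-Lipschitz and contributes $Cb\sqrt{d/n}$. The second satisfies $0\le r(t)\le t^2-\min\{t^2,b^2\}$. This upper bound has mean at most $\mathbb Et^4/b^2\le C/b^2$. Its expected uniform deviation is at most $Cb\sqrt{d/n}$, by contraction and the subgaussian covariance bound $\mathbb E\|(P_n-\mathbb E)x'x'^\top\|\le C\sqrt{d/n}$ (Vershynin, 2018). Take $b=(n/d)^{1/6}$.

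Now apply symmetrization and the vector-contraction inequality of Maurer (2016) to $\Psi(x,s)-\Psi(x,0)$. The latter bounds the complexity of the composed class by $\sqrt2\Lambda$ times the sum of the complexities of its coordinates. The single function $\Psi(x,0)$ contributes at most $\Lambda/\sqrt n$. So the expected supremum is at most $C\Lambda(d/n)^{1/3}\le C\Lambda\omega^{4/3}$, and Markov's inequality finishes the proof. ∎

The remaining lemmas are known. Their constants are absolute.

**Lemma A.6 (Relative VC bound; Boucheron et al., 2005, Section 5).** *With probability at least $1-1/n$, every halfspace $H\subset\mathbb R^d$ satisfies $\Pr(H)\le2P_n\mathbf 1_H+Cd\log n/n$.*

**Lemma A.7 (Cutting lemma; Chazelle and Friedman, 1990; Matoušek, 1991).** *Given finitely many lines in the plane with nonnegative weights of total $b$, and $r\ge1$, there are at most $Cr^2$ disjoint open convex cells that cover the plane up to a null set, such that the lines meeting any one cell have total weight at most $b/r$.*

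**Lemma A.8 ($L^1$ Poincaré inequality).** *If $x$ is uniform on a box with sides of length at most 2, in any dimension, then every Lipschitz function $\chi$ satisfies $\mathbb E|\chi-\mathbb E\chi|\le C\,\mathbb E\|\nabla\chi\|$.*

Lemma A.8 holds for the standard Gaussian measure (Pisier, 1986). It transfers to the box, whose uniform measure is the image of the Gaussian measure under a coordinatewise 1-Lipschitz map.
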